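# From Linear to Lipschitz Costs in Online Learning of Vector-Valued Policies

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how hard it is to learn a class of vector-valued policies online when costs are Lipschitz but not necessarily convex. With independent data, the standard tool is the vector contraction inequality, which replaces Lipschitz costs by linear ones at a price that does not depend on the dimension. Its known online substitutes treat each coordinate separately and can lose a power of the dimension. We prove a vector contraction inequality for sequential Rademacher complexity whose only loss is a factor $O(\log T)$ in the horizon $T$. We extend it to compositions of any number of vector-valued classes, still with a single logarithm. We then prove a converse: for every class with values in a Euclidean space or in $\ell_2$, a truncated linear complexity determines the minimax regret up to powers of $\log T$, and it is sublinear exactly when the regret is. The converse rests on a sequential Sauer–Shelah bound that holds in every metric space and does not involve the size of that space. We apply the results to linear policies, mixtures of policies, and deep networks.

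## 1. Introduction

Many problems of sequential decision making are specified by three ingredients:

a) Contexts $x_1,\dots,x_T$ in a set $\mathcal X$, which may be chosen in response to past events.

b) A class $\mathcal F$ of policies $f:\mathcal X\to\mathcal M$, where the decision space $(\mathcal M,\rho)$ is a metric space, most often $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$.

c) Costs $c_1,\dots,c_T:\mathcal M\to\mathbb R$ that are 1-Lipschitz and otherwise arbitrary.

In round $t$, a learner draws a policy $f_t$ at random, and an adversary who has not seen the draw selects $(x_t,c_t)$. Let $V_T(\mathcal F)$ be the minimax expected value of the regret $\sum_t c_t(f_t(x_t))-\inf_{f\in\mathcal F}\sum_t c_t(f(x_t))$. This value is governed by the sequential Rademacher complexity of the costs,

$$\Lambda_T(\mathcal F)=\sup\ \mathbb E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^T\epsilon_t\,c_t(f(x_t))\Big]. \tag{1}$$

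Here the $\epsilon_t$ are independent uniform signs, and the outer supremum is over all choices of $(x_t,c_t)$ as functions of $\epsilon_{<t}=(\epsilon_1,\dots,\epsilon_{t-1})$. Specifically,

$$\Lambda_T(\mathcal F)\le V_T(\mathcal F)\le 2\Lambda_T(\mathcal F). \tag{2}$$

The first inequality holds because every learner has expected cost zero against the costs $-\epsilon_tc_t$. The second is Theorem 7 of Rakhlin et al. (2015a). It requires a minimax theorem, which is available, for example, when $\mathcal F$ is a compact metric space, each map $f\mapsto f(x)$ is continuous, and decisions are bounded. We assume (2) whenever we speak of regret. Our theorems concern $\Lambda_T$ and need no such condition.

The difficulty with (1) is that it ranges over all Lipschitz functions of $d$ variables. When $x_t$ and $c_t$ are fixed in advance, this difficulty is removed by the vector contraction inequality

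$$\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\epsilon_tc_t(f(x_t))\le\sqrt2\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\langle\sigma_t,f(x_t)\rangle, \tag{3}$$

where the $\sigma_t$ are independent and uniform on $\{\pm1\}^d$. Bertsimas and Kallus (2020) proved such a comparison, with constant 1, for costs that are Lipschitz in the sup-norm. Maurer (2016a) proved (3). The right-hand side is linear in $f$, and it keeps the constraints that tie the coordinates of $f$ together.

Both proofs replace one sign at a time while holding the other rounds fixed. This step is unavailable in (1), where changing $\epsilon_t$ changes every later context and cost. To our knowledge, it has remained open whether (3) has a sequential counterpart that is free of the dimension. We show that it does, and that the resulting bound is nearly tight for every class.

Our results are as follows.

a) We prove the sequential form of (3) with the factor $27+7\log_2T$, in every dimension and in $\ell_2$ (Theorem 1).

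b) We prove a chain rule for compositions of vector-valued classes, with the same factor at every depth (Theorem 2).

c) We bound sequential covering numbers in an arbitrary metric space by a combinatorial dimension, with no dependence on the space. It follows that metric entropy determines $\Lambda_T$ up to logarithms (Theorems 3 and 4).

d) We reverse the contraction inequality up to a factor $O(\log^{5/2}T)$, and we characterize the $\ell_2$-valued classes with sublinear regret (Theorems 5 and 6).

### 1.1. An Illustrative Example

Let $\mathcal X$ be a Euclidean unit ball of any dimension, and consider the linear policies $x\mapsto Wx\in\mathbb R^d$ with Frobenius norm $\|W\|_F\le1$. For convex costs, online gradient descent has regret $O(\sqrt T)$ (Zinkevich 2003).

For general Lipschitz costs, the coordinate-wise inequalities reviewed below give at best $d\sqrt T$, up to logarithms. They allow each row of $W$ to have norm 1, and so they miss that the rows share one budget. Our results give

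$$\tfrac18\sqrt{T\min\{d,T\}}\ \le\ \Lambda_T(\mathcal F)\ \le\ (27+7\log_2T)\sqrt{T\min\{d,T\}}. \tag{4}$$

Thus about $d$ rounds, rather than $d^2$, are necessary and sufficient for small average regret. The details are in Section 9.

### 1.2. Relevant Literature

The scalar contraction principle for fixed samples is in Ledoux and Talagrand (1991). Its vector-valued extensions include (3), the chain rule of Maurer (2016b), and the inequality of Foster and Rakhlin (2019). For sup-norm Lipschitz costs, the last of these bounds the complexity by $\sqrt d$ times the largest worst-case complexity of a coordinate, up to logarithms.

Sequential complexities were developed by Rakhlin et al. (2015a,b). For sup-norm Lipschitz costs, Lemma 4 of Rakhlin et al. (2015a) gives $O(\log^{3/2}T)$ times the sum of the complexities of the coordinates. Bubeck et al. (2021) report Rakhlin's observation that the argument of Foster and Rakhlin also carries over. A Euclidean 1-Lipschitz cost can have sup-norm constant $\sqrt d$, which leads to the rate $d\sqrt T$ above. Block et al. (2021) sharpen the scalar theory using fractional covers. For $d=1$, a factor of order $\log T$ can be read off from their entropy bounds, and we claim no new rate in that case. Raman et al. (2024) show that, with finitely many outputs, learnability reduces to learnability of each output. Section 4 shows that this criterion fails for our costs in infinite dimension.

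Our proof of contraction draws on information theory. Relations among estimation error, width, and the information in a noisy observation are known for Gaussian channels (cf. Duncan 1970, Mourtada 2023). Chaining with mutual information is due to Asadi et al. (2018), and our Lemma 2 is a form of the conservation law of Massey and Massey (2005). What we add is a channel whose outputs are themselves an admissible sequence of Rademacher signs.

Our proof of the converse uses the region-growing argument of Seymour (1995), in the form familiar from metric Ramsey theory (Bartal et al. 2005, 2006). We apply it to the value of a covering game instead of a measure.

## 2. From Linear to Lipschitz Costs

In this section, we state the contraction inequality and its extension to compositions. Complexities are not divided by $T$, and $C$ denotes a universal constant. The proofs of all theorems are in the Supplement.

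DEFINITION 1. For a class $\mathcal F$ of maps $\mathcal X\to\mathbb R^d$, let

$$\mathfrak R_T(\mathcal F)=\sup\ \mathbb E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^T\langle\sigma_t,f(x_t)\rangle\Big],\qquad \overline{\mathfrak R}_T(\mathcal F)=\sup_{\mathcal F'\subseteq\mathcal F,\ 1\le|\mathcal F'|\le2^T}\mathfrak R_T(\mathcal F').$$

The first supremum is over all choices of $x_t$ as a function of $\sigma_1,\dots,\sigma_{t-1}$. For an $\ell_2$-valued class, each quantity is the supremum over $d$ of its value on $P_d\mathcal F$, where $P_d$ keeps the first $d$ coordinates.

Thus $\mathfrak R_T$ is the sequential version of the multivariate Rademacher complexity in (3). Since $\overline{\mathfrak R}_T\le\mathfrak R_T$, the truncation can be ignored when one only wants an upper bound.

### 2.1. Contraction

THEOREM 1 (**Vector Contraction**). *For every class $\mathcal F$ with values in $\mathbb R^d$ or $\ell_2$ and every $T\ge1$,*

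$$\Lambda_T(\mathcal F)\le(27+7\log_2T)\,\overline{\mathfrak R}_T(\mathcal F).$$

The idea is as follows. An observer tries to track the decisions of the policy that attains the supremum in (1). For each coordinate, the observer makes a guess and receives one noisy sign of the error. The guess is chosen so that the sign is conditionally unbiased. The signs are then a Rademacher sequence, so their correlation with the policy is at most $\overline{\mathfrak R}_T$.

This one correlation bounds both the tracking error and the information that the signs carry about $\epsilon$. An observer with little information cannot anticipate $\epsilon_t$, and an observer with small error has nearly the costs of the policy. Chaining over the noise level combines the two facts.

### 2.2. Compositions

The observer can also track a policy one layer at a time. Let $\mathcal U_0=\mathcal X$, let $\mathcal U_\ell\subseteq\mathbb R^{d_\ell}$ for $\ell=1,\dots,m$, and let $\mathcal F_\ell$ be a class of maps $\mathcal U_{\ell-1}\to\mathcal U_\ell$. The complexity of $\mathcal F_\ell$ is computed with contexts in $\mathcal U_{\ell-1}$.

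THEOREM 2 (**Chain Rule**). *Suppose that, for $\ell\ge2$, every member of $\mathcal F_\ell$ is $L_\ell$-Lipschitz, with $L_\ell>0$. Let $a_\ell=L_{\ell+1}\cdots L_m$, with $a_m=1$. Then*

$$\Lambda_T(\mathcal F_m\circ\cdots\circ\mathcal F_1)\le(27+7\log_2T)\Big(\sum_{\ell=1}^m\big(a_\ell\,\overline{\mathfrak R}_T(\mathcal F_\ell)\big)^{2/3}\Big)^{3/2}.$$

The exponent $2/3$ comes from allocating accuracy among the layers, as in the batch covering bound of Bartlett et al. (2017).

## 3. From Regret to Covers When Decisions Lie in a Metric Space

To reverse Theorem 1, we must show that a class with small regret is small in a metric sense. This step does not use Euclidean geometry, so in this section $(\mathcal M,\rho)$ is arbitrary.

DEFINITION 2. Fix $\alpha>0$. Two sets of policies are *$\alpha$-separated at $x$* if $\rho(f(x),g(x))\ge\alpha$ for every $f$ in the first and $g$ in the second. The *splitting dimension* $D_\alpha$ is defined recursively. Every nonempty $S$ has $D_\alpha(S)\ge0$. We have $D_\alpha(S)\ge n+1$ if $S$ has nonempty subsets $S_+,S_-$ that are $\alpha$-separated at some $x$ and satisfy $D_\alpha(S_\pm)\ge n$.

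This is the sequential fat-shattering dimension with thresholds replaced by pairs of separated sets. Since $S_+$ and $S_-$ are disjoint, $D_\alpha(S)\le\log_2|S|$.

DEFINITION 3. An *expert* $g$ maps each finite sequence $(x_1,\dots,x_t)$ to a decision $g_t\in\mathcal M$. Let $N_T(\mathcal F,\Delta)$ be the least size of a set of experts with the following property: for all $x_1,\dots,x_T$ and all $f\in\mathcal F$, some expert in the set has $\rho(g_t,f(x_t))\le\Delta$ for every $t\le T$. Let

$$\mathcal E_T(\mathcal F)=\sup_{\mathcal F'\subseteq\mathcal F,\ 1\le|\mathcal F'|\le2^T}\ \sup_{\Delta>0}\ \Delta\sqrt{T\ln N_T(\mathcal F',\Delta)}.$$

The usual construction of experts names a corrected decision after each mistake (cf. Ben-David et al. 2009, Rakhlin et al. 2015b). In a $d$-dimensional ball, this takes order $d$ bits per mistake. The next result avoids that factor.

THEOREM 3 (**Covering**). *Suppose $|\mathcal F|\le2^n$ with $n\ge1$. For every $\alpha>0$ and every integer $J\ge1$,*

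$$\ln N_T\big(\mathcal F,(2J+1)\alpha\big)\le n^{1/J}\,D_\alpha(\mathcal F)\,\ln(17T).$$

Taking $J$ of order $\log n$ makes the factor $n^{1/J}$ a constant, so that $|\mathcal F|$ enters only through $\log\log|\mathcal F|$. At most $2^T$ policies matter in (1), which gives the following.

THEOREM 4 (**Metric Entropy**). *For every metric space $\mathcal M$ and every class $\mathcal F$,*

$$\frac{\mathcal E_T(\mathcal F)}{C\ln^{3/2}(2T)}\le\Lambda_T(\mathcal F)\le(9+3\log_2T)\,\mathcal E_T(\mathcal F).$$

## 4. Properties of the Linear Complexity

We now return to Euclidean decisions and show that $\overline{\mathfrak R}_T$ captures both the rate of regret and learnability.

### 4.1. Tightness

THEOREM 5 (**Converse**). *For every class $\mathcal F$ with values in $\mathbb R^d$ or $\ell_2$,*

$$\overline{\mathfrak R}_T(\mathcal F)\le C\ln^{5/2}(2T)\,\Lambda_T(\mathcal F).$$

Together with (2) and Theorem 1, this gives

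$$\frac{\overline{\mathfrak R}_T(\mathcal F)}{C\ln^{5/2}(2T)}\le V_T(\mathcal F)\le C\ln(2T)\,\overline{\mathfrak R}_T(\mathcal F). \tag{5}$$

The truncation cannot be dropped from the lower bound. In the example of Section 1.1, we have $\Lambda_T\le T$ for every $d$, whereas $\mathfrak R_T\ge\sqrt{dT/2}$.

### 4.2. Learnability

Because of the logarithms, (5) alone does not decide when regret is sublinear. The proofs do.

THEOREM 6 (**Learnability**). *Suppose $\mathcal F$ takes values in a bounded subset of $\ell_2$. Then $\Lambda_T(\mathcal F)=o(T)$ if and only if $\overline{\mathfrak R}_T(\mathcal F)=o(T)$.*

Learnability of each coordinate is not enough. For the constant policies with values in the unit ball of $\ell_2$, every coordinate has complexity at most $\sqrt T$. However, an orthonormal basis shows that $D_1=\infty$, so $\Lambda_T\ge T/4$ by Lemma 4.

## 5. Applications

**Mixtures of policies.** Let $\mathcal F$ be the convex hull of $N$ policies with values in the unit ball of $\ell_2$. A linear functional is maximized at one of the $N$ policies, and each of the corresponding sums in Definition 1 is sub-Gaussian with variance proxy $T$. Therefore,

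$$\Lambda_T(\mathcal F)\le(27+7\log_2T)\sqrt{2T\ln N}.$$

One can thus compete with every blend of the $N$ decisions, under nonconvex costs and in infinite dimension, at nearly the price of competing with the $N$ policies themselves.

**Deep networks.** Consider $x\mapsto W_m\phi(W_{m-1}\cdots\phi(W_1x))$ on the unit ball, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Suppose $W_\ell$ has $d_\ell$ rows, has operator norm at most 1, and lies within Frobenius distance $b_\ell$ of a fixed matrix. Every layer maps the unit ball into the unit ball. The fixed matrix contributes a term of mean zero, so the calculation in Section 9 gives $\mathfrak R_T(\mathcal F_\ell)\le b_\ell\sqrt{d_\ell T}$. By Theorem 2,

$$\Lambda_T(\mathcal F)\le(27+7\log_2T)\sqrt T\,\Big(\sum_{\ell=1}^m(b_\ell^2d_\ell)^{1/3}\Big)^{3/2}.$$

Applying a contraction inequality once per layer would instead incur a logarithmic factor at every layer.

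**Products of decision spaces.** Let $\mathcal M=\mathcal M_1\times\cdots\times\mathcal M_k$ carry the maximum metric, and let $\mathcal F\subseteq\mathcal F_1\times\cdots\times\mathcal F_k$. Products of covers are covers, so $\mathcal E_T(\mathcal F)^2\le\sum_i\mathcal E_T(\mathcal F_i)^2$. By Theorem 4,

$$\Lambda_T(\mathcal F)\le C\ln^{5/2}(2T)\Big(\sum_{i=1}^k\Lambda_T(\mathcal F_i)^2\Big)^{1/2}.$$

This extends the sequential Foster–Rakhlin bound, with a larger power of the logarithm, from real components to components in arbitrary metric spaces.

## 6. Concluding Remarks

We have shown that online learning with arbitrary Lipschitz costs is governed by a linear complexity of the policy class, uniformly in the dimension of the decision. Estimates of that complexity, which often take only a second-moment calculation, now yield regret bounds for nonconvex costs.

The results have two limitations. The two sides of (5) differ by a factor of order $\log^{7/2}T$, and we do not claim that these powers are optimal. Also, the regret bounds come from a minimax argument and do not provide an efficient algorithm.

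# Supplement

We use Khinchin's inequality in the form $\mathbb E|\sum_i\epsilon_ia_i|\ge\|a\|/\sqrt2$ (Szarek 1976). We also use two reductions.

First, once the functions $(x_t,c_t)$ in (1) are fixed, the expectation is the supremum of $\mathbb E\sum_t\epsilon_tc_t(f^\epsilon(x_t))$ over all *selections* $\epsilon\mapsto f^\epsilon\in\mathcal F$. A selection involves at most $2^T$ policies.

Second, an $\ell_2$-valued class satisfies $\Lambda_T(\mathcal F)=\sup_d\Lambda_T(P_d\mathcal F)$. The inequality $\ge$ holds because $P_d$ is 1-Lipschitz. The inequality $\le$ holds because a selection involves finitely many vectors $y=f^\epsilon(x_t)$, and $P_dy\to y$ for each of them. It therefore suffices to prove bounds in $\mathbb R^d$ that are uniform in $d$.

## 7. Proofs of Contraction Results

We begin with three lemmas. All probability spaces in this section are finite. The first lemma says that additional randomness does not help in Definition 1.

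LEMMA 1. *Let $\mathcal F$ be a finite $\mathbb R^d$-valued class and let $\mathcal G_1\subseteq\cdots\subseteq\mathcal G_{T+1}$ be sigma-algebras. Suppose the context $z_t$ is $\mathcal G_t$-measurable, and $\sigma_t$ is $\mathcal G_{t+1}$-measurable and uniform on $\{\pm1\}^d$ given $\mathcal G_t$. Then $\mathbb E\max_f\sum_t\langle\sigma_t,f(z_t)\rangle\le\mathfrak R_T(\mathcal F)$.*

*Proof* For $a\in\mathbb R^{\mathcal F}$, define

$$Q_0(a)=\max_fa_f,\qquad Q_n(a)=\sup_z\mathbb E_\sigma\,Q_{n-1}\big((a_f+\langle\sigma,f(z)\rangle)_f\big).$$

Optimizing the contexts in Definition 1 backward in time shows that $Q_T(0)=\mathfrak R_T(\mathcal F)$. Let $a^t_f=\sum_{s\le t}\langle\sigma_s,f(z_s)\rangle$. By assumption, $\mathbb E[Q_{T-t}(a^t)\mid\mathcal G_t]\le Q_{T-t+1}(a^{t-1})$. Taking expectations and iterating gives the result. $\square$

LEMMA 2. *Let $\epsilon$ be uniform on $\{\pm1\}^T$. Suppose that finitely many further signs are then drawn one after another, in $T$ consecutive groups. Let $p_k$ be the mean of the $k$th sign given all of $\epsilon$ and the earlier signs. Let $\beta_t$ be the mean of $\epsilon_t$ given $\epsilon_{<t}$ and the first $t$ groups. Then*

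$$\mathbb E\sum_t\beta_t^2\le2\,\mathbb E\sum_kp_k^2.$$

*Proof* The relative entropy of a sign of mean $p$ with respect to a uniform sign is

$$h(p)=\sum_{n\ge1}\frac{p^{2n}}{2n(2n-1)}\in[p^2/2,\ p^2].$$

We compute the relative entropy of the joint law of all the signs with respect to the uniform law, using the chain rule in two orders. Revealing $\epsilon$ first gives $\mathbb E\sum_kh(p_k)$. Revealing group 1, then $\epsilon_1$, then group 2, then $\epsilon_2$, and so on gives a sum of nonnegative terms that includes every $\mathbb E h(\beta_t)$. Hence $\mathbb E\sum_th(\beta_t)\le\mathbb E\sum_kh(p_k)$. $\square$

We now fix the setting of Theorem 2 and assume that its right-hand side is finite. Rescaling $\mathcal U_\ell$ by $a_\ell$ for each $\ell\ge1$ makes every layer after the first 1-Lipschitz. It multiplies $\overline{\mathfrak R}_T(\mathcal F_\ell)$ by $a_\ell$ and leaves the composition unchanged. We may therefore assume that every $L_\ell$ equals 1.

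Fix the functions $(x_t,c_t)$ and a selection $f^\epsilon=f^\epsilon_m\circ\cdots\circ f^\epsilon_1$, and write $y_t=f^\epsilon(x_t)$. Replace each $\mathcal F_\ell$ by the set of its at most $2^T$ selected members. Let $r_\ell>0$ be any numbers with $r_\ell\ge\mathfrak R_T(\mathcal F_\ell)$, and put

$$R=\Big(\sum_\ell r_\ell^{2/3}\Big)^{3/2}\ \ge\ \sum_\ell r_\ell.$$

LEMMA 3. *For every $\kappa>0$, one can draw signs as in Lemma 2 and define vectors $\hat y_t$, determined by $\epsilon_{<t}$ and the first $t$ groups, with the following properties:*

1. $\mathbb E\sum_kp_k^2\le\kappa$.
2. *$\|y_t-\hat y_t\|\le A_t+B_t$ for nonnegative random variables with $\mathbb E\sum_tA_t\le2R$ and $(\mathbb E\sum_tB_t^2)^{1/2}\le2R/\sqrt\kappa$.*
3. *If $m=1$, then $\hat y_t\in\{f(x_t):f\in\mathcal F_1\}$.*

*Proof* Let $\psi(w)=\max\{-1,\min\{w,1\}\}$ and $\lambda_\ell=\kappa R^{-2/3}r_\ell^{-1/3}$. Then

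$$\sum_\ell\lambda_\ell r_\ell=\kappa,\qquad\sum_\ell\sqrt{r_\ell/\lambda_\ell}=R/\sqrt\kappa. \tag{6}$$

First, we construct the signs. We draw one sign $\sigma_{t\ell i}$ for each round $t$, layer $\ell$, and coordinate $i\le d_\ell$, in lexicographic order. Group $t$ consists of the signs of round $t$. The *record* $H_{t\ell i}$ consists of $\epsilon_{<t}$ and all the signs $\sigma$ that precede $\sigma_{t\ell i}$.

Set $\hat y_{t0}=x_t$. Suppose $\hat y_{t,\ell-1}\in\mathcal U_{\ell-1}$ has been defined as a function of $H_{t\ell1}$, and put $u_{t\ell}=f_\ell^\epsilon(\hat y_{t,\ell-1})$. For $i=1,\dots,d_\ell$ in turn, choose a function $v_{t\ell i}$ of $H_{t\ell i}$ such that

$$\mathbb E\big[\psi\big(\lambda_\ell(u_{t\ell i}-v_{t\ell i})\big)\,\big|\,H_{t\ell i}\big]=0. \tag{7}$$

This equation involves only the law of $\epsilon$ and the signs already drawn. It has a solution, because for each value of the record its left-hand side moves continuously from $1$ to $-1$ as $v_{t\ell i}$ increases. The solution is the conditional location estimate of Huber (1964).

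Let $w_{t\ell i}=u_{t\ell i}-v_{t\ell i}$. Draw $\sigma_{t\ell i}$ with mean $p_{t\ell i}=\psi(\lambda_\ell w_{t\ell i})$ given $\epsilon$ and the earlier signs. After the last coordinate, let $\hat y_{t\ell}$ be a point of the finite set $\{f(\hat y_{t,\ell-1}):f\in\mathcal F_\ell\}$ nearest to $v_{t\ell}$, with ties broken by a fixed rule. This set contains $u_{t\ell}$, so

$$\|u_{t\ell}-\hat y_{t\ell}\|\le2\|w_{t\ell}\|. \tag{8}$$

Finally, set $\hat y_t=\hat y_{tm}$. Property 3 is immediate.

Next, we bound the residuals. By (7), each sign is uniform given its record. Hence the vector $\sigma_{t\ell}$ is uniform on $\{\pm1\}^{d_\ell}$ given $H_{t\ell1}$. For fixed $\ell$, apply Lemma 1 with $\mathcal G_t$ generated by $H_{t\ell1}$, with $\mathcal G_{T+1}$ generated by all the variables, and with $z_t=\hat y_{t,\ell-1}$. This gives $\mathbb E\sum_t\langle\sigma_{t\ell},u_{t\ell}\rangle\le r_\ell$.

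Since $v_{t\ell i}$ is a function of the record, $\mathbb E[\sigma_{t\ell i}v_{t\ell i}]=0$. Since $w_{t\ell i}$ is a function of $\epsilon$ and the earlier signs, $\mathbb E[\sigma_{t\ell i}w_{t\ell i}]=\mathbb E[p_{t\ell i}w_{t\ell i}]$. Therefore,

$$\mathbb E\sum_{t,i}\min\{\lambda_\ell w_{t\ell i}^2,\ |w_{t\ell i}|\}=\mathbb E\sum_{t,i}p_{t\ell i}w_{t\ell i}=\mathbb E\sum_t\langle\sigma_{t\ell},u_{t\ell}\rangle\le r_\ell. \tag{9}$$

Because $\psi(w)^2\le w\psi(w)$, we obtain $\mathbb E\sum_{t,i}p_{t\ell i}^2\le\lambda_\ell r_\ell$. Summing over $\ell$ and using (6) proves property 1.

For property 2, let $A_{t\ell}$ be the sum of those $|w_{t\ell i}|$ that exceed $1/\lambda_\ell$, and let $B_{t\ell}$ be the Euclidean norm of the remaining coordinates. Then $\|w_{t\ell}\|\le A_{t\ell}+B_{t\ell}$, and (9) gives

$$\mathbb E\sum_tA_{t\ell}\le r_\ell,\qquad\mathbb E\sum_tB_{t\ell}^2\le r_\ell/\lambda_\ell.$$

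The layers after the first are 1-Lipschitz, so (8) and induction on the layer give $\|y_t-\hat y_t\|\le2\sum_\ell\|w_{t\ell}\|$. Take $A_t=2\sum_\ell A_{t\ell}$ and $B_t=2\sum_\ell B_{t\ell}$. The bound on $A_t$ follows from $\sum_\ell r_\ell\le R$. The bound on $B_t$ follows from Minkowski's inequality and (6). $\square$

*Proof of Theorem 2* We must show that $\mathbb E\sum_t\epsilon_tc_t(y_t)\le(27+7\log_2T)R$.

For $f,f'\in\mathcal F_\ell$ and any input $z$, repeating $z$ in every round gives

$$r_\ell\ge\tfrac12\,\mathbb E\Big|\sum_t\langle\sigma_t,f(z)-f'(z)\rangle\Big|\ge\sqrt{T/8}\ \|f(z)-f'(z)\|.$$

Fix one composite policy $f^\circ$ and set $\hat y^{-1}_t=f^\circ(x_t)$. Exchanging one layer at a time shows that

$$\|y_t-\hat y_t^{-1}\|\le R\sqrt{8/T}. \tag{10}$$

Let $q=\lceil\frac12\log_2T\rceil$. For $j=0,\dots,q$, run the construction of Lemma 3 with $\kappa=4^j$, obtaining $\hat y^j_t,A^j_t,B^j_t$. Take the runs to be independent given $\epsilon$. With $\delta^j_t=c_t(\hat y^j_t)-c_t(\hat y^{j-1}_t)$, we have

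$$c_t(y_t)=c_t(\hat y_t^{-1})+\sum_{j=0}^q\delta^j_t+\big(c_t(y_t)-c_t(\hat y^q_t)\big).$$

We multiply by $\epsilon_t$, sum over $t$, and bound the expectation of each part. The first part contributes zero, since $c_t(\hat y_t^{-1})$ is a function of $\epsilon_{<t}$. By property 2 and the Cauchy–Schwarz inequality, the last part contributes at most $2R+2R\,2^{-q}\sqrt T\le4R$.

Now fix $j\ge1$ and merge the signs of runs $j-1$ and $j$, round by round. By conditional independence, merging does not change the conditional mean of any sign. Lemma 2 therefore gives $\mathbb E\sum_t\beta_t^2\le2(4^j+4^{j-1})$. The variable $\delta^j_t$ is determined by $\epsilon_{<t}$ and the first $t$ merged groups, so $\mathbb E[\epsilon_t\delta^j_t]=\mathbb E[\beta_t\delta^j_t]$. Moreover,

$$|\delta^j_t|\le A^j_t+A^{j-1}_t+B^j_t+B^{j-1}_t.$$

Using $|\beta_t|\le1$ for the $A$ terms and the Cauchy–Schwarz inequality for the $B$ terms, we get

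$$\mathbb E\sum_t\epsilon_t\delta^j_t\le4R+\sqrt{5/2}\;2^j\cdot6R\,2^{-j}\le14R.$$

For $j=0$, the same argument with run 0 alone, together with (10), gives $2R+\sqrt2\,(2+\sqrt8)R\le9R$.

The total is at most $(13+14q)R\le(27+7\log_2T)R$. Each $r_\ell$ can be taken arbitrarily close to the value of $\overline{\mathfrak R}_T$ on the original rescaled layer. Taking suprema over selections and over $(x_t,c_t)$ completes the proof. $\square$

*Proof of Theorem 1* This is the case $m=1$ of Theorem 2, together with the reduction from $\ell_2$ to $\mathbb R^d$. $\square$

## 8. Proofs of Covering Results

The second part of the next lemma is the standard block argument (cf. Ben-David et al. 2009, Rakhlin et al. 2015a).

LEMMA 4. *The splitting dimension has the following properties.*

1. *If $S$ contains $2^r$ nonempty sets that are pairwise $\alpha$-separated at one context, each with $D_\alpha\ge n$, then $D_\alpha(S)\ge n+r$.*
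2. *If $n$ is an integer with $0\le n\le\min\{D_\alpha(\mathcal F),T\}$, then $\Lambda_T(\mathcal F)\ge\alpha\sqrt{nT}/4$.*

*Proof* For the first part, divide the sets into two halves. The unions of the halves are $\alpha$-separated, so induction on $r$ applies.

For the second part, assume $n\ge1$ and form $n$ blocks of $b=\lfloor T/n\rfloor\ge T/(2n)$ rounds. Use the zero cost in any remaining rounds. Start with $S=\mathcal F$. In a block with $k$ blocks still to follow, take a split $(x,S_+,S_-)$ of $S$ with $D_\alpha(S_\pm)\ge k$. Throughout the block, play $x$ and the 1-Lipschitz cost

$$c(u)=\min\Big\{\inf_{g\in S_-}\rho(u,g(x)),\ \alpha\Big\}-\alpha/2.$$

Then $c(f(x))=\pm\alpha/2$ for $f\in S_\pm$. At the end of the block, replace $S$ by $S_+$ if the signs in the block have a nonnegative sum, and by $S_-$ otherwise. A policy in the final set collects $\alpha/2$ times the absolute sum of every block. The expectation is at least $(\alpha n/2)\sqrt{b/2}\ge\alpha\sqrt{nT}/4$. $\square$

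LEMMA 5. *Let $S$ be a nonempty finite pseudometric space. Let $\nu$ be a monotone, subadditive set function with $1\le\nu(A)\le2^n$ for all nonempty $A\subseteq S$, where $n\ge1$. Let $\theta=n^{-1/J}$ for an integer $J\ge1$. Then there are nonempty sets $S_1,\dots,S_k\subseteq S$, each of diameter at most $(2J+1)\alpha$ and pairwise at distance at least $\alpha$, such that*

$$\sum_i\nu(S_i)^\theta\ge\nu(S)^\theta.$$

*Proof* We use induction on $|S|$. If $S$ has diameter at most $(2J+1)\alpha$, take $S$ itself. Otherwise, write $\bar\nu=\nu/\nu(S)$. It suffices to find nonempty sets $A,A'$ at distance at least $\alpha$ with $\bar\nu(A)^\theta+\bar\nu(A')^\theta\ge1$, since the induction hypothesis then applies to each of them.

Choose points $f,g$ at distance greater than $(2J+1)\alpha$. The closed balls of radius $J\alpha$ around them are more than $\alpha$ apart. If both have $\bar\nu\ge1/2$, take these two balls, noting that $\theta\le1$.

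Otherwise, assume that the ball around $f$ has $\bar\nu<1/2$. Let $K_j$ be the closed ball of radius $j\alpha$ around $f$, and let $s_j=-\log_2\bar\nu(K_j)$. Then $s_0\le n$ and $s_J>1$. If $s_{j+1}<\theta s_j$ for every $j<J$, then $s_J<\theta^Jn=1$, which is a contradiction. Hence $\bar\nu(K_{j+1})\le\bar\nu(K_j)^\theta$ for some $j<J$.

Take $A=K_j$ and $A'=S\setminus K_{j+1}$. These sets contain $f$ and $g$, respectively, and are more than $\alpha$ apart. By monotonicity and subadditivity,

$$\bar\nu(A')^\theta\ge\bar\nu(A')\ge1-\bar\nu(K_{j+1})\ge1-\bar\nu(A)^\theta.\qquad\square$$

*Proof of Theorem 3* Write $D=D_\alpha$, $\Delta=(2J+1)\alpha$, and $\theta=n^{-1/J}$. If $D(\mathcal F)=0$, any two policies are within $\alpha$ of each other at every context, and one expert suffices. Assume $D(\mathcal F)\ge1$.

For nonempty $S\subseteq\mathcal F$, define $\Psi_0(S)=1$ and

$$\Psi_t(S;x)=\min\sum_i\Psi_{t-1}(S_i),\qquad\Psi_t(S)=\max_x\Psi_t(S;x).$$

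The minimum is over partitions of $S$ into cells of diameter at most $\Delta$ in the pseudometric $\rho(f(x),g(x))$. All these quantities are zero on the empty set.

Partitioning into singletons shows that the values are integers between $1$ and $|S|$, so the maximum is attained. By induction on $t$ and restriction of partitions, $\Psi_t(\cdot\,;x)$ is monotone. It is also subadditive: combine optimal partitions of $A$ and $A'\setminus A$ and use monotonicity.

First, we show by induction on $t$ that $\Psi_t(S)$ experts cover $S$ at radius $\Delta$ for $t$ rounds. Given the first context $x$, take an optimal partition. Assign $\Psi_{t-1}(S_i)$ of the experts to the cell $S_i$, which is possible because $\Psi_t(S;x)\le\Psi_t(S)$. These experts output the decision of one fixed member of $S_i$ at $x$, and afterward follow a cover of $S_i$ for $t-1$ rounds. Unassigned experts act arbitrarily. Thus $N_T(\mathcal F,\Delta)\le\Psi_T(\mathcal F)$.

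Next, let $K=4T+2$. We claim that every nonempty $S$ satisfies

$$\Psi_t(S)^\theta\le(1+1/T)^t\,K^{D(S)}. \tag{11}$$

This is clear for $t=0$. For $t\ge1$, take $x$ with $\Psi_t(S)=\Psi_t(S;x)$ and apply Lemma 5 to $\nu=\Psi_t(\cdot\,;x)$. Each resulting set $S_i$ is an admissible cell, so $\nu(S_i)\le\Psi_{t-1}(S_i)$. By the induction hypothesis,

$$\Psi_t(S)^\theta\le\sum_i\Psi_{t-1}(S_i)^\theta\le(1+1/T)^{t-1}\sum_iK^{D(S_i)}.$$

The sets $S_i$ are pairwise $\alpha$-separated at $x$. By the first part of Lemma 4, fewer than $2^{r+1}$ of them have $D(S_i)=D(S)-r$. In particular, at most one has $D(S_i)=D(S)$. Therefore,

$$\sum_iK^{D(S_i)}\le K^{D(S)}\Big(1+\sum_{r\ge1}2^{r+1}K^{-r}\Big)=K^{D(S)}\Big(1+\frac4{K-2}\Big)=K^{D(S)}(1+1/T).$$

This proves (11). At $t=T$, it gives

$$\theta\ln\Psi_T(\mathcal F)\le1+D(\mathcal F)\ln(4T+2)\le D(\mathcal F)\ln(17T).\qquad\square$$

The last ingredient is ordinary sequential chaining (cf. Rakhlin et al. 2015b).

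LEMMA 6. *For every class, $\Lambda_T(\mathcal F)\le(9+3\log_2T)\,\mathcal E_T(\mathcal F)$. If $\mathcal M=\mathbb R^d$, the same bound holds for $\overline{\mathfrak R}_T(\mathcal F)$.*

*Proof* We may assume that $|\mathcal F|\le2^T$ and that $E=\mathcal E_T(\mathcal F)$ is finite. Let $\xi_t(u)=\epsilon_tc_t(u)$ for the first claim and $\xi_t(u)=\langle\sigma_t,u\rangle$ for the second. If $u,u'$ are determined by the past, then $\xi_t(u)$ is conditionally centered, and $\xi_t(u)-\xi_t(u')$ is conditionally sub-Gaussian with variance proxy $\rho(u,u')^2$. Hence, for any finite set $\mathcal P$ of pairs of experts and any $r>0$, the sub-Gaussian maximal inequality gives

$$\mathbb E\max_{(g,g')\in\mathcal P}\sum_t\big(\xi_t(g_t)-\xi_t(g'_t)\big)\,\mathbb I[\rho(g_t,g'_t)\le r]\le r\sqrt{2T\ln|\mathcal P|}. \tag{12}$$

Let $\Delta_0=\sup_{x,f,f'}\rho(f(x),f'(x))$, which we may assume is positive. At least two experts are needed at every radius below $\Delta_0/2$, so $\Delta_0\sqrt{T\ln2}\le2E$.

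Let $\Delta_j=2^{-j}\Delta_0$ and $q=\lceil\frac12\log_2T\rceil$. At level 0, take a single fixed policy as the cover. At levels $j=1,\dots,q$, take smallest covers of radius $\Delta_j$. Their sizes satisfy $\ln N_j\le E^2/(T\Delta_j^2)$. They also satisfy $N_j\le2^T$, since policies are themselves experts.

For each sample path and each $f$, choose at every level an expert that tracks $f$, and telescope. Level 0 contributes zero in expectation. The experts at levels $j-1$ and $j$ stay within $3\Delta_j$ of each other, so by (12) this link contributes at most

$$3\Delta_j\sqrt{2T\ln(N_jN_{j-1})}\le3\sqrt{5/2}\,E\le5E.$$

The link from level $q$ to $f$ involves at most $4^T$ pairs. It contributes at most $2\Delta_qT\sqrt{\ln2}\le2\Delta_0\sqrt{T\ln2}\le4E$. The total is at most $(5q+4)E\le(9+3\log_2T)E$. $\square$

*Proof of Theorem 4* The upper bound is Lemma 6. For the lower bound, fix $\Delta>0$ and $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le2^T$. Let $J=\lceil\log_2(2T)\rceil$, so that $T^{1/J}\le2$, and let $\alpha=\Delta/(2J+1)$. Since $D_\alpha(\mathcal F')\le T$, Lemma 4 gives $D_\alpha(\mathcal F')\le16\Lambda_T(\mathcal F)^2/(\alpha^2T)$. By Theorem 3 with $n=T$,

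$$\Delta^2\,T\ln N_T(\mathcal F',\Delta)\le32(2J+1)^2\ln(17T)\,\Lambda_T(\mathcal F)^2.$$

Taking square roots and suprema completes the proof. $\square$

## 9. Proofs for Section 4 and Details of the Example

*Proof of Theorem 5* Combine the second claim of Lemma 6 with the lower bound of Theorem 4. The result is uniform in $d$ and so extends to $\ell_2$. $\square$

*Proof of Theorem 6* Let $\delta>0$ bound the diameter of the range of $\mathcal F$.

Suppose first that $\overline{\mathfrak R}_T(\mathcal F)=o(T)$, and let $R=\overline{\mathfrak R}_T(\mathcal F)+1$. Apply Lemma 3 to $P_d\mathcal F$ with $m=1$ and $\kappa=R/\delta$. By property 2, replacing $y_t$ by $\hat y_t$ changes $\mathbb E\sum_t\epsilon_tc_t(y_t)$ by at most $2R+2R\sqrt{T/\kappa}$. By property 3, $|c_t(\hat y_t)-c_t(f^\circ(x_t))|\le\delta$ for any fixed $f^\circ\in P_d\mathcal F$. Lemma 2 then gives $\mathbb E\sum_t\epsilon_tc_t(\hat y_t)\le\delta\sqrt{2\kappa T}$. These bounds are uniform in $d$, so

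$$\Lambda_T(\mathcal F)\le2R+4\sqrt{\delta RT}=o(T).$$

Conversely, suppose $\Lambda_T(\mathcal F)=o(T)$ and fix $\alpha>0$. By Lemma 4, $D=D_\alpha(\mathcal F)$ is finite. Projection does not increase distances, so every $\mathcal F'\subseteq P_d\mathcal F$ has $D_\alpha(\mathcal F')\le D$. If $|\mathcal F'|\le2^T$, then Theorem 3 with $J=2$ gives $\ln N_T(\mathcal F',5\alpha)\le D\sqrt T\ln(17T)$. Apply (12) to two links, one from a fixed policy to this cover and one from the cover to $f$. This yields

$$\overline{\mathfrak R}_T(\mathcal F)\le(\delta+5\alpha)\sqrt{2DT^{3/2}\ln(17T)}+10\alpha T.$$

Hence $\limsup_T\overline{\mathfrak R}_T(\mathcal F)/T\le10\alpha$, and $\alpha$ was arbitrary. $\square$

*Proof of (4)* For the linear policies of Section 1.1, the supremum over $W$ in Definition 1 equals $\|\sum_t\sigma_tx_t^\top\|_F$. The summands are martingale differences of squared norm at most $d$, so $\mathfrak R_T\le\sqrt{dT}$. Also $\Lambda_T\le T$, because $\epsilon_tc_t(0)$ has mean zero and $|c_t(Wx_t)-c_t(0)|\le1$. Together with Theorem 1, these two facts give the upper bound.

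For the lower bound, fix a unit vector $x$. The decisions $Wx$ fill the unit ball of $\mathbb R^d$. By comparing volumes, a maximal $\frac12$-separated subset of this ball has at least $2^d$ points. The first part of Lemma 4 gives $D_{1/2}\ge d$, and the second part gives the lower bound.

Finally, repeating the same $x$ in every round gives

$$\mathfrak R_T\ge\mathbb E\Big\|\sum_t\sigma_t\Big\|\ge d^{-1/2}\,\mathbb E\Big\|\sum_t\sigma_t\Big\|_1\ge\sqrt{dT/2},$$

as stated in Section 4.1. $\square$
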